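# Convergence of Overlapping Schwarz Decomposition Is Undecidable for Equality-Constrained Quadratic Programs on the Square Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of overlapping Schwarz decomposition for constrained quadratic programs (QPs) assumes that all subproblems cut from a parent graph are uniformly well conditioned. We ask whether this can be checked when the graph is the square grid and every node carries the same rational coefficients. We show that it cannot, even with an identity Hessian, no inequality constraints, and a fixed number of variables per node. We construct a one-parameter family of such QPs in which the corners of a subdomain simulate a counter machine. If the machine halts, one overlap yields linear convergence for all domains and partitions. If it does not, the algorithm diverges for every overlap on a family of uniformly conditioned problems. As a consequence, invertibility of quarter-plane block Toeplitz operators and stability of their finite sections are undecidable. On a line, the conditioning assumption is decidable.

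## I. Introduction

Overlapping Schwarz schemes solve a graph-structured optimization problem by repeatedly solving its truncations to overlapping subgraphs [1], [2]. For QPs without inequalities, they amount to the restricted additive Schwarz iteration [3] applied to the Karush–Kuhn–Tucker (KKT) system. Shin, Anitescu, and Zavala [1] proved exponential decay of sensitivity for constrained QPs and deduced a convergence rate that improves exponentially with the overlap. Their Assumption 4 bounds the singular values of the KKT matrices of all truncations of a possibly infinite parent graph. They leave its verification open.

Later work provides sufficient conditions for uniform conditioning, based on second-order conditions and constraint qualifications [4] or on controllability [5]. Another approach changes the subproblems near their boundaries [6]. None of these results says exactly when the algorithm of [1] admits an overlap that works for all problem sizes. For constant coefficients on a grid, one might expect Fourier analysis to give an exact test. It does so for the conditioning of unconstrained convex QPs, where only the smallest eigenvalue of the symbol matters.

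This paper shows that no exact test exists once equality constraints are allowed. The obstruction lies at the corners of the subdomains. The role of corners is classical in Toeplitz theory. A quarter-plane Toeplitz operator is Fredholm exactly when two half-plane operators are invertible [7]. By a theorem of Kozak, square finite sections are stable exactly when four quarter-plane operators are invertible [8, Ch. 8]. We prove that this last condition is undecidable. To our knowledge, this is also new as a statement about Toeplitz operators.

The closest result in optimization is the undecidability of global stability for linear model predictive control [9], where inequality constraints supply nonlinear dynamics. The undecidability of the spectral gap [10] concerns interacting quantum systems, whose dimension grows exponentially with the domain. Our problems are sparse linear systems. We borrow three ideas: a counter machine can be viewed as a walk in an orthant [11], machines can be encoded in the kernels of linear operators [12], and rational expressions in noncommuting operators can be linearized [13].

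Section II recalls the algorithm. Section III presents the construction, the conditioning and convergence theorems, and what remains decidable. Section IV gives a small example of a corner obstruction.

*Notation.* We write $e_1,e_2$ for the unit vectors of $\mathbb Z^2$ (east and north) and $\delta_i$ for the standard basis of $\ell^2(U)$. The restriction $v|_S$ is extended by zero when convenient. The Euclidean and induced norms are $\|\cdot\|$, the largest nodal norm is $\|\cdot\|_\infty$, and the spectral radius is $\varrho(\cdot)$. We set
$$s_j(G):=\sup_{\operatorname{codim}S=j-1}\ \inf_{v\in S,\ \|v\|=1}\|Gv\|,$$
which is the $j$th smallest singular value of a square or tall matrix. Positive constants $c,C$ may change from line to line. They depend only on the machine fixed in Section III-A.

*Setting.* The parent graph is $\mathbb Z^2$ with nearest-neighbor edges. A *stencil* consists of five matrices $A_0,A_{\pm e_1},A_{\pm e_2}\in\mathbb Q^{m\times r}$. For a finite nonempty $U\subset\mathbb Z^2$, we consider
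$$\min_{\{x_i\}_{i\in U}}\ \sum_{i\in U}\Big(\tfrac12\|x_i\|^2-f_i^\top x_i\Big)\quad\text{s.t.}\quad\sum_{j\in U,\ |j-i|_1\le1}A_{j-i}x_j=g_i,\quad i\in U. \tag{1}$$
With multipliers $\lambda$, $z=(x,\lambda)$, and $d=(f,g)$, the KKT system is
$$H_Uz=d,\qquad H_U:=\begin{bmatrix}I&A_U^\top\\A_U&0\end{bmatrix},$$
where $A_U$ is the constraint matrix of (1). The same formula defines a bounded operator when $U$ is infinite. We put $\nu:=r+m$ and
$$\overline\sigma:=\|H_{\mathbb Z^2}\|,\qquad\underline\sigma:=\inf_{U\text{ finite}}s_1(H_U).$$
*Uniform conditioning* means $\underline\sigma>0$. This is Assumption 4 of [1] with the full index set as the basis. Without inequalities, that basis is optimal for all data and is the only one the analysis of [1] needs. We do not count the smaller bases that [1] admits when components of a solution vanish.

## II. Overlapping Schwarz Algorithm

Let $\{V_k\}$ partition a finite domain $V$, and let $V_k\subseteq W_k\subseteq V$. The overlap is at least $\omega$ if each $W_k$ contains all nodes within distance $\omega$ of $V_k$ in the graph induced by $V$. The algorithm of [1] solves a subproblem on each $W_k$, with the outside primal-dual variables frozen, and keeps the result on $V_k$:
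$$z^{(\ell+1)}|_{V_k}=\Big[H_{W_k}^{-1}\big(d|_{W_k}-H_{W_k,V\setminus W_k}\,z^{(\ell)}|_{V\setminus W_k}\big)\Big]\Big|_{V_k}. \tag{2}$$
Here $H_{W_k,V\setminus W_k}$ is an off-diagonal block of $H_V$. The error $\eta^{(\ell)}:=z^{(\ell)}-H_V^{-1}d$ satisfies $\eta^{(\ell+1)}=E\eta^{(\ell)}$, where $E$ is the linear map (2) with $d=0$.

We call $\omega\geq 1$ a *sufficient overlap* for a stencil if (2) converges to the solution from every initial guess, for every finite $V$ and every decomposition with overlap at least $\omega$.

## III. Main Results

We first build an operator $F_U$ that has small singular values when a machine runs for a long time. We then realize it as a Schur complement of $A_U^\top$ and transfer the estimates to the QP and to the iteration.

### A. Preliminaries

A *two-counter machine* has a finite state set $\mathcal Q$, a start state, a halting state, and two nonnegative integer counters. Each nonhalting state carries one of two instructions:

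- increment counter $j$ and go to $q'$;
- if counter $j$ is zero go to $q'$, and otherwise decrement it and go to $q''$.

By Minsky's theorem [14, Ch. 14], there is a single such machine for which it is undecidable, given $N\ge1$, whether the run from counters $(N,0)$ halts. We fix this machine and write $T=T(N)\le\infty$ for its running time. The construction has two rational parameters,
$$\theta:=4^{-N},\qquad 0<\epsilon\le\min\{\theta,\,1/(4|\mathcal Q|)\}. \tag{3}$$

*Truncated shifts.* Fix a nonempty $U\subseteq\mathbb Z^2$, finite or infinite. For $j=1,2$, let $X_j\delta_i=\delta_{i+e_j}$ if $i+e_j\in U$, and $X_j\delta_i=0$ otherwise. Then $\Pi_j:=I-X_jX_j^\top$ is the projection onto the nodes $i$ with $i-e_j\notin U$. We call these *wall nodes* for $j=1$ and *floor nodes* for $j=2$. A *corner* is a node of both kinds.

*The machine.* Define $M$ on $\ell^2(\mathcal Q\times U)$ by blocks. An increment instruction in state $q$ contributes $X_j$ to block $(q',q)$. A test instruction contributes $\Pi_j$ to block $(q',q)$ and $X_j^\top$ to block $(q'',q)$. Thus $\|\epsilon M\|\le1/2$. On the quadrant $\mathbb Z_{\ge0}^2$, the operator $M$ performs one machine step, with the position holding the counters. Let $\iota_{\rm s}$ and $\iota_{\rm h}$ embed $\ell^2(U)$ as the blocks of the start and halting states.

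*Measuring lengths.* Let $Z$ be one of
$$X_2,\qquad \Pi_2X_1,\qquad \Pi_1X_2,\qquad Z_0:=X_2X_1^\top.$$
Each moves a node in a fixed direction or annihilates it, so $U$ splits into disjoint chains. Let $\ell_Z(i):=\sup\{t:Z^t\delta_i\ne0\}$. For $0<\gamma\le1/2$, put
$$\mathcal T_\gamma(Z):=(I-Z^\top Z)(I-\gamma Z)^{-1}.$$
This operator carries $\delta_i$ to the last node of its chain with weight $\gamma^{\ell_Z(i)}$, where $\gamma^\infty=0$. If $v$ is supported on first nodes of chains, then
$$\|\mathcal T_\gamma(Z)v\|^2=\sum_i\gamma^{2\ell_Z(i)}v(i)^2. \tag{4}$$
Every floor node is first in its $Z_0$-chain. Hence
$$D:=\Pi_2\mathcal T_{1/2}(Z_0)^\top\mathcal T_{1/2}(Z_0)\Pi_2$$
is diagonal, with $D(i)=4^{-\ell_{Z_0}(i)}$ on floor nodes and $D(i)=0$ elsewhere. On the quadrant, $D(te_1)=4^{-t}$. The operator
$$D':=D-\tfrac14X_1DX_1^\top-\Pi_1$$
is also diagonal. At a corner, $D=1$ and $D'=0$. At a node that is not a wall node, $D'(i)=D(i)-D(i-e_1)/4$.

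**Definition 1.** For $b\in\ell^2(U)$, let $a:=(I-\epsilon X_1^\top)^{-1}b$ and $\hat a:=\Pi_1\Pi_2a$. The operator $F=F_U$ stacks the six outputs
$$\begin{aligned}
F_1b&=(D-\theta I)b, & F_2b&=D'a,\\
F_3b&=\mathcal T_\epsilon(\Pi_2X_1)\hat a, & F_4b&=\mathcal T_\epsilon(\Pi_1X_2)\hat a,\\
F_5b&=\mathcal T_\epsilon(X_2)(I-\epsilon\Pi_2X_1)^{-1}\hat a,\qquad & F_6b&=\iota_{\rm h}^\top(I-\epsilon M)^{-1}\iota_{\rm s}b.
\end{aligned}$$

The first output selects the input $N$. The next four detect departures of $U$ from a quadrant, and the last detects halting. Note that $\|F\|\le C$.

Corners are first nodes of the chains of $\Pi_2X_1$ and $\Pi_1X_2$, and floor nodes are first nodes of the chains of $X_2$. Therefore (4) gives
$$\sum_{j=3}^5\|F_jb\|^2=\sum_{o\text{ corner}}w(o)\,a(o)^2, \tag{5}$$
where
$$w(o):=\epsilon^{2\ell_{\Pi_2X_1}(o)}+\epsilon^{2\ell_{\Pi_1X_2}(o)}+\sum_{t=0}^{\ell_{\Pi_2X_1}(o)}\epsilon^{2t+2\ell_{X_2}(o+te_1)}.$$

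**Lemma 1.** There is a stencil of fixed size, with entries affine in $(\theta,\epsilon)$ over $\mathbb Q$, such that for all $U$, all parameters (3), and all $j\le|U|$,
$$c\min\{1,s_j(F_U)\}^2\le s_j(H_U)\le C\,s_j(F_U)^2.$$

*Proof.* Evaluate $Fb$ one elementary operation at a time, and introduce a variable in $\ell^2(U)$ for each intermediate result. Every inverse in Definition 1, including those inside $D$, has the form $v=(I-G)^{-1}v'$. Here $G$ is a polynomial, or a matrix of polynomials, in the shifts and their transposes, and $\|G\|\le1/2$. Record this step as $v=v'+Gv$, and introduce variables for the intermediate results in $Gv$ as well.

Each variable now has one defining equation, whose terms contain at most one shift and at most one factor $\theta$ or $\epsilon$. Stacking the variables into $y$ gives $Ky=Bb$ and $Fb=Jy$, with $K$ square. The blocks of $K,B,J$ are linear combinations of $I,X_j,X_j^\top$, with coefficients independent of $U$.

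With arbitrary right-hand sides, the equations can still be solved uniquely in the order of evaluation. Indeed, eliminating the intermediate results in $Gv$ leaves an equation for $(I-G)v$. Hence $\|K^{-1}\|\le C$. Define
$$A_U^\top:=\begin{bmatrix}K&-B\\J&0\end{bmatrix}=\begin{bmatrix}K&0\\J&I\end{bmatrix}\begin{bmatrix}I&0\\0&F\end{bmatrix}\begin{bmatrix}I&-K^{-1}B\\0&I\end{bmatrix}.$$
Then $A_U$ is the truncation of one stencil to $U$. We also have
$$H_U=\begin{bmatrix}I&0\\A_U&I\end{bmatrix}\begin{bmatrix}I&0\\0&-A_UA_U^\top\end{bmatrix}\begin{bmatrix}I&A_U^\top\\0&I\end{bmatrix}.$$
In both factorizations, the outer factors and their inverses have norm at most $C$. The claim follows from $s_j(A_UA_U^\top)=s_j(A_U^\top)^2$ and $\min\{1,s_j(G)\}\le s_j(I\oplus G)\le s_j(G)$. ∎

We use this stencil in Sections III-B and III-C.

### B. Uniform Conditioning

**Theorem 1 (Conditioning and Halting).** The following hold for all parameters (3).

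(a) $H_U$ is nonsingular for every finite $U$. If $U$ is the plane or an axis-parallel half-plane, then $s_1(H_U)\ge c\theta^2$.

(b) If $T<\infty$, then $s_1(H_U)\ge c\,\epsilon^{10(N+T)}$ for every $U$, finite or infinite.

(c) If $N<n\le T$ and $U$ is a rectangle with at least $n$ nodes along each side, then $s_1(H_U)\le C\epsilon^{2n}$.

By (a), every subproblem has linearly independent constraints and a unique primal-dual solution for all data. Thus Assumptions 1 and 2 of [1] hold whether or not the machine halts.

The difficulty in (b) is that the simulation may go wrong on an irregular set, and signals from different nodes may cancel. Call a corner $o$ *$R$-clean* if $o+\{0,\dots,R\}^2\subseteq U$, the bottom row of this square consists of floor nodes, and its left column consists of wall nodes. At such a corner,
$$D(o+te_1)=4^{-t},\qquad D'(o+te_1)=0,\qquad 0\le t\le R. \tag{6}$$
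If a corner $o$ is not $R$-clean, then $\ell_{\Pi_2X_1}(o)<R$, or $\ell_{\Pi_1X_2}(o)<R$, or $\ell_{X_2}(o+te_1)<R$ for some $t\le R\le\ell_{\Pi_2X_1}(o)$. In each case,
$$w(o)\ge\epsilon^{4R}. \tag{7}$$
For $R\ge N$, define
$$\mathcal A:=\{i:D(i)=\theta\},\qquad\mathcal A_R:=\{o+Ne_1:o\text{ is }R\text{-clean}\}\subseteq\mathcal A.$$

**Lemma 2.** For all $U$, $R\ge N$, and $b\in\ell^2(U)$,
$$\|b|_{U\setminus\mathcal A}\|\le\tfrac43\theta^{-1}\|Fb\|, \tag{8}$$
$$\|b|_{U\setminus\mathcal A_R}\|\le C\epsilon^{-4R}\|Fb\|. \tag{9}$$

*Proof.* The entries of $D$ are zero or powers of $4$. Thus $|D(i)-\theta|\ge3\theta/4$ outside $\mathcal A$, which proves (8). It follows that
$$\|F(b|_{\mathcal A})\|\le C\theta^{-1}\|Fb\|\le C\epsilon^{-R}\|Fb\|.$$
It therefore suffices to prove (9) with $\epsilon^{-3R}$ in place of $\epsilon^{-4R}$ when $b$ is supported on $\mathcal A$. Put $\mathcal B:=\mathcal A\setminus\mathcal A_R$.

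From $i\in\mathcal A$, walk west until reaching a corner or a node with $D'\ne0$. Call this node $\pi(i)$; it may be $i$ itself. Each step multiplies $D$ by $4$. All visited nodes are therefore floor nodes, so the walk cannot leave $U$ before meeting a corner. Since $D\le1$, it stops after $t\le N$ steps, and $t=N$ if it stops at a corner. The value $D(\pi(i))=4^t\theta$ determines $t$, so $\pi$ is injective.

The vector $b$ vanishes at the nodes visited after $i$. The relation $a(j)=b(j)+\epsilon a(j+e_1)$, with $a=0$ outside $U$, then gives $a(\pi(i))=\epsilon^ta(i)$.

Now let $i\in\mathcal B$. If $\pi(i)$ is a corner, it is not $R$-clean, and (7) applies. Otherwise $D'(\pi(i))\ne0$, so $|D'(\pi(i))|\ge3\theta/4\ge\epsilon^{2R}$. Using $F_2$, (5), and the injectivity of $\pi$, we obtain
$$\|a|_{\mathcal B}\|\le\epsilon^{-2R-N}\|Fb\|\le\epsilon^{-3R}\|Fb\|.$$

Finally, let $a':=(I-\epsilon X_1^\top)^{-1}(b|_{\mathcal B})$. The difference $a-a'$ is supported on the segments from $o$ to $o+Ne_1$, where $o$ is $R$-clean. By (6), these segments avoid $\mathcal B$. Hence $a'=a$ on $\mathcal B$, while $a'(j)=\epsilon a'(j+e_1)$ on $U\setminus\mathcal B$. This gives $\|a'\|\le\|a|_{\mathcal B}\|+\epsilon\|a'\|$, and so
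$$\|b|_{\mathcal B}\|\le(1+\epsilon)\|a'\|\le3\|a|_{\mathcal B}\|.\qquad∎$$

*Proof of Theorem 1.* By Lemma 1, it suffices to estimate $s_1(F)$.

(a) A finite set has no $R$-clean corner when $R$ is large, so $F$ is injective by (9). On the plane and on the half-planes, either there are no floor nodes or their $Z_0$-chains are infinite. Thus $D=0$ and $\|Fb\|\ge\theta\|b\|$.

(b) Take $R=N+T$, and let $h\in\mathbb Z^2$ hold the final counter values. The counters never exceed $R$. From an $R$-clean corner $o$, every move and every zero test is therefore simulated correctly, and
$$F_6\delta_{o+Ne_1}=\epsilon^T\delta_{o+h}.$$
These vectors are orthogonal for distinct $o$. Consequently,
$$\epsilon^T\|b|_{\mathcal A_R}\|=\|F_6(b|_{\mathcal A_R})\|\le\|Fb\|+C\|b|_{U\setminus\mathcal A_R}\|.$$
Together with (9), this yields $\|b\|\le C\epsilon^{-5R}\|Fb\|$.

(c) The rectangle has a single corner $o$ in our sense, and it is $N$-clean. Take $b=\delta_{o+Ne_1}$. By (6), $F_1b=F_2b=0$. Moreover, $a(o)=\epsilon^N$ and $w(o)\le4\epsilon^{2n-2}$. The simulated run agrees with the true run unless an increment leaves the rectangle, in which case it is annihilated. Thus $\|F_6b\|\le\epsilon^T$. Adding these contributions gives $\|Fb\|^2\le5\epsilon^{2n}$. ∎

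### C. Convergence Analysis

An ill-conditioned subproblem does not by itself make (2) diverge, since $E$ can have a large norm and a small spectral radius. We prove divergence on the *test domain*
$$V:=\big(\{0,\dots,2n-1\}\times\{0,\dots,n-1\}\big)\setminus\{(0,0)\}.$$
It is split into $V_1=\{i\in V:i_1<n\}$ and $V_2=V\setminus V_1$, with
$$W_1=\{i\in V:i_1<n+\omega\},\qquad W_2=\{i\in V:i_1\ge n-\omega\}.$$
Removing the origin keeps the full problem uniformly conditioned in $n$. The harmful corner is the one that the decomposition creates in $W_2$.

**Theorem 2 (Convergence and Halting).** There is an integer $\kappa$, independent of $N$, such that $\epsilon=\theta^\kappa$ satisfies (3) and the following hold.

(a) If $T<\infty$, there is $\omega_0$ such that $\|E\eta\|_\infty\le\frac12\|\eta\|_\infty$ for all $\eta$, every finite domain, and every decomposition with overlap at least $\omega_0$.

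(b) If $\omega\ge1$ and $16\max\{N,2\omega\}\le n\le T$, then the test domain satisfies
$$s_1(H_V)\ge c\,\epsilon^{8N}\qquad\text{and}\qquad\varrho(E)\ge2.$$

In case (b), the error grows at least like $2^\ell$ for every initial guess outside a proper affine subspace. The proof uses the following consequence of the standard relation between Schwarz methods and Schur complements (cf. [15]).

**Lemma 3.** For two subdomains with $O:=W_1\cap W_2\neq\emptyset$,
$$\det(I-E)=\frac{\det H_V\,\det H_O}{\det H_{W_1}\,\det H_{W_2}}.$$

*Proof.* All four matrices are nonsingular by Theorem 1(a). Let $U_k:=W_k\setminus O\subseteq V_k$. Let $S$ be the Schur complement of $H_O$ in $H_V$, with blocks $S_{kk'}$ indexed by $U_1,U_2$. Eliminating $O$ in each subproblem gives
$$(E\eta)|_{U_1}=-S_{11}^{-1}S_{12}\,\eta|_{U_2},\qquad(E\eta)|_{U_2}=-S_{22}^{-1}S_{21}\,\eta|_{U_1}.$$
Since $E\eta$ does not depend on $\eta|_O$, we have $\det(I-E)=\det S/(\det S_{11}\det S_{22})$. Now substitute $\det S=\det H_V/\det H_O$ and $\det S_{kk}=\det H_{W_k}/\det H_O$. ∎

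*Proof of Theorem 2.* (a) Theorem 1(b) gives $\underline\sigma>0$. By [1, Lemma 5],
$$\|(H_U^{-1})_{ij}\|\le\Gamma\rho^{(\Delta_U(i,j)-1)/2},\qquad\Gamma:=\frac{\overline\sigma}{\underline\sigma^2},\quad\rho:=\frac{\overline\sigma^2-\underline\sigma^2}{\overline\sigma^2+\underline\sigma^2}, \tag{10}$$
where $\Delta_U$ is the distance in the graph induced by $U$.

The boundary term in (2) has nodal norms at most $4\overline\sigma\|\eta\|_\infty$. It is supported on nodes $j$ with $\Delta_{W_k}(i,j)\ge\omega$ for all $i\in V_k$. Since also $\Delta_{W_k}(i,j)\ge|i-j|_1$,
$$\|E\eta\|_\infty\le4\overline\sigma\,\Gamma\rho^{(\omega-2)/4}\sum_{j\in\mathbb Z^2}\rho^{|j|_1/4}\,\|\eta\|_\infty.$$
The factor tends to zero as $\omega\to\infty$ and does not depend on the domain or the decomposition.

(b) Put $R:=\max\{N,2\omega\}$, $\tau:=2n\nu$, and
$$G:=H_V\oplus H_O,\qquad G':=H_{W_1}\oplus H_{W_2}.$$

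We first bound the small singular values. The corners of $V$ are $(1,0)$ and $(0,1)$, and neither is $1$-clean. By (9) and Lemma 1, $s_1(H_V)\ge c\epsilon^{8N}$. The rectangle $O$ is $2\omega$ nodes wide, so it has no $R$-clean corner, and $s_1(H_O)\ge c\epsilon^{8R}$.

In $V$, the two corners have $\ell_{Z_0}=0$, and the remaining floor nodes $(t,0)$ have $\ell_{Z_0}=\min\{t,n-1\}$. In $O$, the same formula holds with $t$ measured from the corner. Since $n-1>N$, each of these domains has $|\mathcal A|\le1$. Hence (8) and Lemma 1 give $s_2(H_V),s_2(H_O)\ge c\theta^2$. Theorem 1(c) applies to $W_2$. In summary,
$$s_1(G)\ge c\epsilon^{8R},\qquad s_3(G)\ge c\theta^2,\qquad s_1(G')\le C\epsilon^{2n},\qquad\|G'\|\le C. \tag{11}$$

Next we compare determinants. Both $G$ and $G'$ are indexed by $W_1\setminus O$, $W_2\setminus O$, and two copies of $O$. They differ only in the copy of $O$ to which $W_2\setminus O$ is attached. After a common ordering, every nonzero entry of $G-G'$ lies in a row or column belonging to one of the $n$ nodes with $i_1=n+\omega$. Thus $\operatorname{rank}(G-G')\le\tau$, and so $s_{j+\tau}(G)\ge s_j(G')$. Multiplying these inequalities over $j\ge2$ and using (11), we find
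$$\frac{|\det G|}{|\det G'|}\ge\frac{s_1(G)\cdots s_{\tau+1}(G)}{s_1(G')\,\|G'\|^\tau}\ge(c\theta^2)^\tau\epsilon^{16R-2n}\ge(c\theta^2)^\tau\epsilon^{-n}.$$

By Lemma 3, the left side equals $|\det(I-E)|$. The map $E$ reads only two columns of nodes, so it has at most $\tau$ nonzero eigenvalues. Hence $|\det(I-E)|\le(1+\varrho(E))^\tau$, and
$$1+\varrho(E)\ge c\,\theta^2\epsilon^{-1/(2\nu)}.$$
Neither $c$ nor $\nu$ depends on $(\theta,\epsilon)$, and $\theta\le1/4$. For a sufficiently large fixed $\kappa$, the choice $\epsilon=\theta^\kappa$ satisfies (3) and makes the right side at least $3$. ∎

With $\epsilon=\theta^\kappa$, the stencil is a fixed matrix polynomial in the single parameter $\theta$. We can now state the main result.

**Theorem 3 (Undecidability).** For this stencil with $\theta=4^{-N}$, each of the following properties is equivalent to $T(N)<\infty$ and is therefore undecidable.

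(i) Uniform conditioning holds.

(ii) The square finite sections are stable, that is, $\liminf_{n\to\infty}s_1(H_{\{1,\dots,n\}^2})>0$.

(iii) Sensitivity decays uniformly, that is, $\|(H_U^{-1})_{ij}\|\le\Gamma'\rho'^{\,|i-j|_1}$ for some $\Gamma'<\infty$ and $\rho'\in(0,1)$, all finite $U$, and all $i,j\in U$.

(iv) A sufficient overlap exists.

(v) The quarter-plane Toeplitz operator $H_{\mathbb Z_{\ge0}^2}$ is invertible.

The operator in (v) is self-adjoint and Fredholm for every $N$. Moreover, no total computable function of $N$ bounds the least sufficient overlap in all cases where one exists.

*Proof.* If $T<\infty$, Theorem 1(b) gives (i), (ii), and (v), the last by self-adjointness. Estimate (10) gives (iii), and Theorem 2(a) gives (iv).

If $T=\infty$, Theorem 1(c) refutes (i) and (ii). It also refutes (iii), which would bound the block row and column sums of $H_U^{-1}$ uniformly. Theorem 2(b) refutes (iv). On the quadrant, $w(0)=0$ and $F\delta_{Ne_1}=0$, so Lemma 1 refutes (v).

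On the quadrant we always have $|\mathcal A|=1$. By (8) and Lemma 1, $s_2(H_{\mathbb Z_{\ge0}^2})>0$, so this self-adjoint operator is Fredholm.

Finally, suppose that a total computable $\phi\geq1$ gives such a bound. Theorem 2(b) then implies $T(N)<16\max\{N,2\phi(N)\}$ whenever $T(N)$ is finite. This would decide halting. ∎

### D. Certifying Uniform Conditioning

Although no procedure decides uniform conditioning, it has a finite certificate whenever it holds. In this subsection, $H$ is any symmetric, translation-invariant, nearest-neighbor operator on $\mathbb Z^p$ with rational $\nu\times\nu$ blocks. Let $\underline\sigma^{(L)}$ be the minimum of $s_1(H_U)$ over nonempty $U\subseteq\{1,\dots,L\}^p$. The next bound is an instance of the localization of lower norms (cf. [16]).

**Proposition 1.** $\ \underline\sigma^{(L)}-\overline\sigma\sqrt{2p/L}\le\underline\sigma\le\underline\sigma^{(L)}$.

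*Proof.* The upper bound is immediate. Let $z$ be a unit vector on a finite set $U$. For a translate $\Omega$ of the box, with outer boundary $\partial\Omega$,
$$\underline\sigma^{(L)}\|z|_\Omega\|\le\|H_{U\cap\Omega}(z|_\Omega)\|\le\|(H_Uz)|_\Omega\|+\overline\sigma\|z|_{\partial\Omega}\|.$$
Each node lies in $L^p$ translates and in $2pL^{p-1}$ outer boundaries. Taking the $\ell^2$ norm over all translates gives $\underline\sigma^{(L)}\le\|H_Uz\|+\overline\sigma\sqrt{2p/L}$. ∎

Given a rational $\beta\ge\overline\sigma$, the search for an $L$ with $\underline\sigma^{(L)}>\beta\sqrt{2p/L}$ therefore terminates exactly when $\underline\sigma>0$. On a line, classical Toeplitz theory turns this search into a decision procedure. Dimension two in Theorem 3(i) is thus the smallest possible.

**Proposition 2.** For $p=1$, it is decidable whether $\underline\sigma>0$.

*Proof.* Every finite set is a union of nonadjacent intervals, so $\underline\sigma=\inf_ns_1(H_{\{1,\dots,n\}})$. Write $H_{-1},H_0,H_1$ for the blocks. We use two classical facts [8], [17].

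- A half-line truncation is Fredholm if and only if $\det(H_{-1}+H_0\zeta+H_1\zeta^2)\ne0$ for all $|\zeta|=1$.
- We have $\liminf_ns_1(H_{\{1,\dots,n\}})>0$ if and only if both half-line truncations are invertible.

The determinant condition is decidable by Tarski's theorem on the first-order theory of the reals [18]. Suppose it holds. By self-adjointness, invertibility is then equivalent to injectivity.

By the Smith normal form, the solutions $(z_t)_{t\ge0}$ of $H_{-1}z_{t-1}+H_0z_t+H_1z_{t+1}=0$ form a space of dimension at most $2\nu$. The square-summable solutions form a shift-invariant subspace, on which the shift is a strict contraction in a suitable basis. The right half-line truncation therefore has a nonzero kernel exactly when there are real $\Lambda$ of order $2\nu$, $\Phi$, and $v$ with
$$\|\Lambda\|<1,\qquad H_{-1}\Phi+H_0\Phi\Lambda+H_1\Phi\Lambda^2=0,\qquad\Phi v=0,$$
and $\Phi\Lambda^tv\ne0$ for some $t<2\nu$. This is again a first-order sentence. The left half-line is treated symmetrically.

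If either half-line truncation is not invertible, then $\underline\sigma=0$. Otherwise, $\underline\sigma=0$ exactly when some $H_{\{1,\dots,n\}}$ is singular. We search for such an $n$ and for a certificate from Proposition 1 in parallel. One of the two searches terminates. ∎

## IV. Example

Corner obstructions already occur for very small stencils. Consider (1) with $x_i=(u_i,v_i)$ and the constraint
$$u_{i-e_1}+v_{i-e_2}-\tfrac12(u_i+v_i)=g_i.$$
This is a flow balance in which shipments travel east and north and double in transit. Here $A_U=[\,X_1-\frac12I,\ X_2-\frac12I\,]$.

On a finite set, $X_1$ is nilpotent, so $A_U$ has full row rank. On the plane and on every axis-parallel half-plane, one of the shifts is unitary, so $s_1(A_U^\top)\ge1/2$. On $\{0,\dots,n-1\}^2$, however, the multiplier $\lambda_i=2^{-i_1-i_2}$ leaves a residual only on the east and north sides. This gives $s_1(A_U^\top)\le\sqrt2\,2^{-n}$. Uniform conditioning fails, although neither Fourier analysis nor half-plane analysis detects the failure.

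In this example the corner mode can be found by inspection. For the stencil of Section III, the candidate mode contains the whole run of the machine, with step $t$ weighted by $\epsilon^t$. It is a null vector on the quadrant exactly when the run never ends.

## V. Conclusions

We have shown that uniform conditioning, uniform decay of sensitivity, and the existence of a sufficient overlap are undecidable for strongly convex, equality-constrained QPs with constant coefficients on the square grid. The results concern subproblems formed by truncation, as in [1]. They give a reason to modify the boundary constraints, as in [6], so that the subproblems inherit regularity from the full problem. Our stencil has a fixed but large block size. It remains open how small the blocks can be, and whether quarter-plane invertibility is decidable for scalar symbols.

## References

[1] S. Shin, M. Anitescu, and V. M. Zavala, "Overlapping Schwarz decomposition for constrained quadratic programs," arXiv:2003.07502, 2020.

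[2] S. Shin, V. M. Zavala, and M. Anitescu, "Decentralized schemes with overlap for solving graph-structured optimization problems," *IEEE Trans. Control Netw. Syst.*, 2020.

[3] X.-C. Cai and M. Sarkis, "A restricted additive Schwarz preconditioner for general sparse linear systems," *SIAM J. Sci. Comput.*, 1999.

[4] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, 2022.

[5] S. Na, S. Shin, M. Anitescu, and V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," *IEEE Trans. Autom. Control*, 2022.

[6] R. Ni, H. Wang, S. Na, S. Shin, and M. Anitescu, "Parallel sequential quadratic programming with overlapping graph decomposition and exact augmented Lagrangian," arXiv:2402.17170.

[7] R. G. Douglas and R. Howe, "On the C\*-algebra of Toeplitz operators on the quarter-plane," *Trans. Amer. Math. Soc.*, 1971.

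[8] A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed. Springer, 2006.

[9] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[10] T. S. Cubitt, D. Pérez-García, and M. M. Wolf, "Undecidability of the spectral gap," *Nature*, 2015.

[11] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, 2002.

[12] Ł. Grabowski, "Vanishing of ℓ²-cohomology as a computational problem," *Bull. London Math. Soc.*, 2015.

[13] J. W. Helton, T. Mai, and R. Speicher, "Applications of realizations (aka linearizations) to free probability," *J. Funct. Anal.*, 2018.

[14] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] P. E. Bjørstad and O. B. Widlund, "To overlap or not to overlap: A note on a domain decomposition method for elliptic problems," *SIAM J. Sci. Stat. Comput.*, 1989.

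[16] M. Lindner and M. Seidel, "An affirmative answer to a core issue on limit operators," *J. Funct. Anal.*, 2014.

[17] I. C. Gohberg and I. A. Fel'dman, *Convolution Equations and Projection Methods for Their Solution*. American Mathematical Society, 1974.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed. University of California Press, 1951.
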